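# On the Learnability of Causal Domains: Unrestricted Queries and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of causal domains by an agent that sees only the initial and the final state of each transition. Michael (2007) reduced circuit learning to the learning of domains with one non-monotone law, provided that the agent's queries control only part of the initial state. We remove this proviso. Our reduction answers unrestricted queries, keeps the order of the laws and the single non-monotone law, and needs at most one extra step.

We then determine where intractability begins. Consider the domains given by bounds on the order of the laws, on the number of non-monotone laws, and on the number of steps in a transition, with at least two steps allowed. Assuming a local pseudorandom generator of polynomial stretch, such a class is learnable with queries if and only if the order is at most one, or all laws are monotone, or all three bounds are constant. In particular, domains of order two with one non-monotone law are not even weakly learnable once the number of steps is allowed to grow, however slowly.

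## Introduction

An action may set off a cascade of changes that ends before the agent can sense the world again. An agent that wants to learn the effects of its actions must then work from the two ends of each cascade. Michael (2007) formalized this task in the Probably Approximately Correct model (Valiant 1984). The main theorem of that work reduces the learning of circuits of fan-in $k$ and depth $d$ to the learning of domains whose laws have $k$ preconditions, in which one law is non-monotone, and whose transitions take $d+1$ steps. Under assumptions on factoring, learning is therefore intractable for laws of order two with logarithmically many steps, and for laws of unbounded order with constantly many steps.

Two questions remain. The first concerns experimentation. The theorem allows only *restricted* queries, in which the agent chooses part of the initial state and the oracle overwrites the rest. The proof needs this, because some fluents stand for internal wires of the hidden circuit, and the reduction cannot answer an agent that sets them. The second question concerns the size of the parameters. Is a logarithmic number of steps really needed, and which classes of domains can be learned?

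Our first result (Theorem 2) is that the reduction holds for an agent that chooses the *entire* initial state. For $k\ge3$ the order, the number of steps and the number of non-monotone laws are unchanged. For $k=2$ we use one more step. No assumption is involved.

Our second result (Theorem 9) is a dichotomy for all classes that allow at least one hidden intermediate state. Suppose that laws may have two preconditions and that one law may be non-monotone. If the order, the number of steps and the number of non-monotone laws are all constant, then final states can be learned from observation alone. If any one of the three grows, at any rate, then even weak learning with unrestricted queries is intractable, assuming local pseudorandom generators. The remaining classes, of order one or with no non-monotone law, are learnable with queries.

The obstacle to both results is that the agent can start the environment in the middle of a computation, on data of its choice. We build domains in which all secret information enters at the first step, and only the most advanced of the computations present in a state can affect the outcome. An agent that starts in the middle then overtakes the secret and learns nothing about it. We close by discussing earlier work and the cases that stay open.

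## A Framework of Causal Change

We use the framework of Michael (2007). Let $\mathcal F$ be a set of $N$ fluent constants, or *fluents*. A *state* is identified with the set $X\subseteq\mathcal F$ of fluents true in it. We write $[n]=\{1,\dots,n\}$.

**Definition 1 (Laws and Trajectories)** *A **causal law** "$S$ causes $L$" has a set $S$ of fluent literals as preconditions and a fluent literal $L$ as effect. It has **order** $k$ if $|S|\le k$, and is **monotone** if $L$ and all literals in $S$ are positive. It is **triggered** in the states that satisfy $S$. A **domain** is a finite set of laws. The **successor** of a state is obtained by making the effects of all triggered laws hold and leaving all other fluents unchanged; it exists if these effects are consistent. The **trajectory** of $X$ is the sequence $X_0=X,X_1,X_2,\dots$ of successors. A state is **stable** if it is its own successor.*

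**Definition 2 (Classes of Domains)** *A domain $c$ **settles in $m$ steps** if for every state $X$ the state $X_m$ exists and is stable. We then call $c(X)=X_m$ the **final state** of $X$. Let $k,m,r$ be non-decreasing functions of $N$ with values in $\{0,1,2,\dots,\infty\}$. The class $\mathcal C(k,m,r)$ consists of the domains whose laws have order $k(N)$, that settle in $m(N)$ steps, and that have at most $r(N)$ non-monotone laws.*

For $m=\infty$ we ask that the domain settles in some finite number of steps. Requiring *every* state to settle ensures that all queries have answers, and only strengthens negative results.

## Learning from Transitions and Queries

The agent faces an unknown domain $c$ and an unknown distribution $\mathcal D$ over states. It can always draw transitions $\langle X,c(X)\rangle$ with $X\sim\mathcal D$. When learning *with queries*, it can also obtain $c(X)$ for any state $X$ it chooses. Hypotheses may have any form, as long as they can be evaluated in polynomial time.

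**Definition 3 (Learnability by Generation)** *A class is **learnable by generation** if some algorithm, for every $c$ in the class, every $\mathcal D$ and all $\varepsilon,\delta>0$, runs in time polynomial in $N$, $size(c)$, $1/\varepsilon$ and $1/\delta$, and with probability at least $1-\delta$ returns $h$ such that $\Pr_{X\sim\mathcal D}[h(X)=c(X)]\ge1-\varepsilon$.*

**Definition 4 (Weak Learnability by Recognition)** *A **noisy oracle** draws $X\sim\mathcal D$ and returns $\langle X,Y\rangle$, where $Y=c(X)$ with probability $1/2$, and otherwise $Y$ is some other state. A class is **weakly learnable by recognition** if there are an algorithm and a polynomial $q=q(N,size(c))$ such that the following holds for every $c$ in the class, every $\mathcal D$ and every noisy oracle. The algorithm runs in time $q$, and with probability at least $1/q$ returns a hypothesis that, on a pair from the noisy oracle, decides whether $Y=c(X)$ correctly with probability at least $1/2+1/q$.*

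A generative hypothesis $h$ gives a recognitive one, which accepts $\langle X,Y\rangle$ when $h(X)=Y$. Among the models of Michael (2007), learning by generation without queries is the most demanding, and weak learning by recognition with queries is the least.

Our negative results need only the noisy oracle used in the reduction of that work, which flips one designated fluent $O$. In all our hard domains, each final state is $\mathrm{fin}(0)$ or $\mathrm{fin}(1)$. Here $\mathrm{fin}(b)$ is the state in which $O$ has value $b$ and every other fluent is true.

A recognitive hypothesis $h$ then yields a *predictor* for the final value of $O$. On input $X$, choose a uniform bit $b$, and answer $b$ if $h$ accepts $\langle X,\mathrm{fin}(b)\rangle$ and $1-b$ otherwise. This pair is distributed as the noisy oracle's output, and the predictor is right exactly when $h$ is. So the two have the same accuracy.

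## Negative Results with Unrestricted Queries

### Racing against a Clock

We first build domains whose behavior can be described on all initial states.

**Definition 5 (Layered Programs)** *A **layered program of depth** $T\ge1$ consists of disjoint sets of fluents $V_0,\dots,V_T$, a set $\Gamma$ of two-element subsets of $V_0$ called **forbidden pairs**, a non-empty **goal** $B\subseteq V_T$, and sets $\Lambda_1,\dots,\Lambda_T$ of monotone laws. Each law in $\Lambda_t$ has its preconditions in $V_{t-1}$ and its effect in $V_t$, and for $t\ge2$ it has at least one precondition. For $Y\subseteq V_{t-1}$, let $\Lambda_t(Y)$ be the set of effects of the laws in $\Lambda_t$ triggered in $Y$. A set $Y\subseteq V_\ell$ is **accepted from layer** $\ell$ if $B\subseteq\Lambda_T(\cdots\Lambda_{\ell+1}(Y)\cdots)$; for $\ell=T$ this means $B\subseteq Y$.*

**Definition 6 (Race Domains)** *The **race domain** of a layered program has additional fluents $K_1,\dots,K_T,Z,O$. Its layer $0$ is $V_0$, and its layer $t\ge1$ is $V_t\cup\{K_t\}$. Its laws are:*

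- *(R1) the laws of $\Lambda_1,\dots,\Lambda_T$;*
- *(R2) "$\emptyset$ causes $K_1$", and "$\{F\}$ causes $K_{t+1}$" for each $F$ in layer $t$, $1\le t<T$;*
- *(R3) "$P$ causes $Z$" for each $P\in\Gamma$;*
- *(R4) "$\{F\}$ causes $F'$" whenever $F$ is in layer $T$ or is $Z$, and $F'\ne O$;*
- *(R5) "$B\cup\{\overline Z\}$ causes $O$".*

Only (R5) is non-monotone. The fluents $K_t$ form a clock that keeps pace with the most advanced true fluent. When the clock runs out, (R4) erases all traces of the computation and disables (R5).

**Lemma 1 (Outcome of the Race)** *The race domain $c$ settles in $T+1$ steps. Let $X$ be any state, and let $\ell$ be the highest layer that $X$ meets, or $0$ if it meets none. Then $c(X)=\mathrm{fin}(b)$, where $b=1$ if and only if either $O\in X$ or all of the following hold: (i) $Z\notin X$; (ii) $\ell=T$ or $X$ contains no forbidden pair; (iii) $X\cap V_\ell$ is accepted from layer $\ell$.*

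**Proof:** All effects are positive, so successors exist and true fluents stay true. Only (R5) causes $O$, and it is never triggered once $Z$ is true. The states $\mathrm{fin}(0)$ and $\mathrm{fin}(1)$ are stable.

If (i) fails, then (R5) is never triggered, and by (R4) the state $X_1$ is as claimed. Suppose that (i) holds and (ii) fails. Then (R5) is not triggered in $X$, since $\ell<T$ and $B\neq\emptyset$. By (R3) we have $Z\in X_1$, so $X_2$ is as claimed, and $2\le T+1$.

Suppose now that (i) and (ii) hold. We show by induction, for $0\le t\le T-\ell$, that $Z\notin X_t$, that $X_t\cap V_0=X\cap V_0$, that the highest layer of $X_t$ is $\ell+t$, and that
$$X_t\cap V_{\ell+t}=\Lambda_{\ell+t}(\cdots\Lambda_{\ell+1}(X\cap V_\ell)\cdots).$$
This is clear for $t=0$. Assume it for some $t<T-\ell$. Then $X_t$ misses layer $T$ and, by (ii), has no forbidden pair. So only laws (R1) and (R2) are triggered, and they affect neither $Z$ nor $V_0$. Any such law with its effect in layer $2$ or higher has a precondition in the layer just below. Hence nothing above layer $\ell+t+1$ is caused. The fluent $K_{\ell+t+1}$ is caused by (R2). Finally, $X_t$ misses $V_{\ell+t+1}$, so $X_{t+1}\cap V_{\ell+t+1}=\Lambda_{\ell+t+1}(X_t\cap V_{\ell+t})$. This completes the induction.

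Thus (R5) is not triggered before time $T-\ell$, and is triggered at that time exactly when (iii) holds. At the same time (R4) is triggered, so $X_{T-\ell+1}$ is as claimed. $\square$

We will use the following consequence.

> $(\star)$ The state $c(X)$ can be computed in polynomial time without knowing $\Lambda_1$, by asking at most once whether a subset of $V_0$ with no forbidden pair is accepted from layer $0$.

### Simulating Circuits

To apply $(\star)$ to a hidden circuit, we must move its entire wiring into $\Lambda_1$. A general-purpose universal circuit would do this, at the cost of a constant factor in depth. We avoid the cost by letting each signal carry one fact about the wiring along with its value. Circuits are built from AND, OR and NOT gates.

**Theorem 2 (Reduction with Unrestricted Queries)** *Let $\mathcal C_0$ be the class of circuits of a given polynomial size with $n$ inputs, fan-in at most $k\ge2$, and depth at most $d\ge1$. There is a set $\mathcal F$ of polynomially many fluents for which the following holds. Let $\mathcal C_1$ be the class of domains over $\mathcal F$ that: (i) have polynomial size, (ii) consist of laws of order $k$, exactly one of them non-monotone, and (iii) settle in $d+1$ steps if $k\ge3$, and in $d+2$ steps if $k=2$. If $\mathcal C_1$ is weakly learnable by recognition with queries, then $\mathcal C_0$ is weakly PAC learnable with membership queries.*

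**Proof:** We may assume that $k$ and $d$ are polynomially bounded, since the circuit size is. Let $f$ be the function computed by the target circuit. It depends on at most $k^d$ inputs. For $R\subseteq[n]$, let $x_R$ be $x$ with all coordinates outside $R$ set to $0$, and let $f_R(x)=f(x_R)$. We first construct a domain for $f_R$, for any $R$ with $|R|\le k^d$.

*A monotone circuit.* Let $V_0=\{F_i^0,F_i^1\mid i\in[n]\}$, with forbidden pairs $\{F_i^0,F_i^1\}$. A subset of $V_0$ with no forbidden pair is a partial assignment to the inputs. Write $\mathrm{st}(x)=\{F_i^{x[i]}\mid i\in[n]\}$.

Keep a copy of each gate and of its complement, and push negations to the inputs by De Morgan's laws. Insert one-input gates so that the gates form levels $1,\dots,d$, each reading only the level below, with the output at level $d$. Substitute $0$ for the inputs outside $R$. The result is a monotone circuit over $V_0$, whose level-1 gates we regard as monotone DNFs of width at most $k$, possibly constant. It computes $f_R$ on every partial assignment that assigns all of $R$.

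We add a check that all of $R$ is assigned. Let $\beta=\min(k,3)$ and $y=\max(k-2,1)$. Since $\beta y\ge k$, we can split $R$ into $y$ parts, possibly empty, of size at most $\beta k^{d-1}$. For each part, build a tree with its root at level $d$ that checks that the part is assigned. Its level-1 gates are the functions $\bigwedge_{i\in I}(F_i^0\vee F_i^1)$ with $|I|\le\beta$, written as DNFs of width at most $k$ with at most eight terms. Its other gates are ANDs of fan-in at most $k$. Each tree needs $O(nd)$ gates.

If $k\ge3$, put $T=d$, and take as outputs the original output and the $k-2$ roots. If $k=2$, put $T=d+1$, and take as the only output the AND of the original output and the single root. In both cases there are $k-1$ outputs. On a partial assignment, they are all $1$ exactly when it assigns all of $R$ and makes $f_R$ equal to $1$.

Repeat inputs so that each gate $g$ above level 1 has exactly $k$ input *pins* $g_1,\dots,g_k$. Add unused gates so that the number of gates of each type on each level depends on neither the target nor $R$. For $t<T$ let $\Pi_t$ be the set of pins of the gates at level $t+1$. Let $\Pi_T$ consist of $k-1$ further pins, wired to the outputs. Each pin in $\Pi_t$ is wired to one gate at level $t$, and *carries* that gate's value. Only the wiring and the level-1 DNFs depend on the target and on $R$.

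*A layered program.* A *tag* is either the symbol $\top$, or a pair $(p,g)$ with $p\in\Pi_t$ and $g$ a gate at level $t$, for some $t$. The tag $\top$ is *correct*, and $(p,g)$ is *correct* if $p$ is wired to $g$. For $t\ge1$, let $V_t$ contain a fluent $[p,\tau]$ for each $p\in\Pi_t$ and each tag $\tau$. The goal is $B=\{[p,\top]\mid p\in\Pi_T\}$. The laws are as follows.

- $\Lambda_1$ contains "$S$ causes $[p,\tau]$" for each $p\in\Pi_1$, each term $S$ of the DNF to which $p$ is wired, and each correct tag $\tau$.
- For $t\ge2$, each $p\in\Pi_t$, each tag $\tau$ and *each* AND gate $g$ at level $t$, the set $\Lambda_t$ contains
$$\text{“}\{[g_1,\tau],\,[g_2,(p,g)],\,[g_3,\top],\dots,[g_k,\top]\}\text{ causes }[p,\tau]\text{”}.$$
- For $t\ge2$, each $p\in\Pi_t$, each tag $\tau$, *each* OR gate $g$ at level $t$ and each $i\in[k]$, the set $\Lambda_t$ contains
$$\text{“}\{[g_i,\tau],\,[g_i,(p,g)]\}\text{ causes }[p,\tau]\text{”}.$$

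Only $\Lambda_1$ depends on the target or on $R$. We claim that for $Y\subseteq V_0$ and $p\in\Pi_t$,
$$[p,\tau]\in\Lambda_t(\cdots\Lambda_1(Y)\cdots)\iff\tau\text{ is correct and }p\text{ carries }1\text{ on input }Y.$$
For $t=1$ this is the definition of $\Lambda_1$. Let $t\ge2$, and suppose that a law for the gate $g$ causes $[p,\tau]$. By induction, $\tau$ and $(p,g)$ are correct, and all pins of $g$ (for AND) or one pin of $g$ (for OR) carry $1$. So $p$ is wired to $g$ and carries $1$. Conversely, if $\tau$ is correct and $p$ carries $1$, then by induction a law for the gate to which $p$ is wired causes $[p,\tau]$.

Hence a partial assignment is accepted from layer $0$ exactly when it assigns all of $R$ and makes $f_R$ equal to $1$. Let $c_R$ be the race domain of this program. It has polynomial size, and its laws have order $k$, including (R5), since $|B|=k-1$. By Lemma 1, $c_R\in\mathcal C_1$ and $c_R(\mathrm{st}(x))=\mathrm{fin}(f_R(x))$. By $(\star)$, given $R$, *any* query to $c_R$ can be answered with at most one membership query to $f$.

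*The circuit learner.* Let $\mathcal L_1$ be the learner for $\mathcal C_1$. Let $Q$ be a polynomial in $n$ that bounds its polynomial $q$ on all domains $c_R$.

Start with $R=\emptyset$. In each round draw $\lceil2Q\ln(2n+2)\rceil$ examples $x$, and compare $f(x)$ with $f(x_R)$ by membership queries. If they differ on some $x$, walk from $x$ to $x_R$ one coordinate at a time. This finds an input outside $R$ on which $f$ depends; add it to $R$ and begin a new round. Stop after a round with no disagreement. Then $|R|\le k^d$, and there are at most $n+1$ rounds. By a union bound over the rounds, with probability at least $1/2$ the final $R$ satisfies $\Pr_x[f(x)\ne f_R(x)]\le1/(2Q)$.

Now run $\mathcal L_1$ on $c_R$. Supply transitions $\langle\mathrm{st}(x),\mathrm{fin}(f_R(x))\rangle$ for fresh random examples $x$, and answer queries as above. With probability at least $1/Q$, the predictor of the returned hypothesis, applied to $\mathrm{st}(x)$, gives $f_R(x)$ with accuracy at least $1/2+1/Q$. Altogether, with probability at least $1/(2Q)$ we predict $f$ with accuracy at least $1/2+1/(2Q)$. $\square$

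**Corollary 3 (Simple Laws and Short Transitions)** *Domains of polynomial size with one non-monotone law are not weakly learnable by recognition with queries in each of these cases:*

1. *order $2$ and $O(\lg N)$ steps, if factoring Blum integers is hard, or if there are pseudorandom functions in $\mathtt{NC}^1$;*
2. *unbounded order and $O(1)$ steps, if for some $\eta>0$ factoring Blum integers of length $\ell$ is hard for time $2^{\ell^\eta}$;*
3. *order $2$ and polynomially many steps, if one-way functions exist.*

**Proof:** Under the two factoring assumptions, $\mathtt{NC}^1$ and $\mathtt{AC}^0$ respectively are not weakly learnable with membership queries (Kharitonov 1993, Theorems 6 and 9). The same holds for any circuit class containing pseudorandom functions. One-way functions give such functions in polynomial size (Goldreich, Goldwasser, & Micali 1986; Håstad *et al.* 1999). Apply Theorem 2. $\square$

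The first two cases extend both corollaries of Michael (2007) to unrestricted queries, under the same assumptions. Pseudorandom functions in $\mathtt{NC}^1$ also follow from each of the LWE, LPN and CDH assumptions (Ding, Jain, & Komargodski 2026).

### Intractability from Any Growing Parameter

To reach arbitrarily slow growth we use the following assumption.

**Definition 7 (Local Generator Assumption)** *There are constants $\Delta$ and $\eta>0$, and for each $\lambda$ a map $G$ from $\lambda$ bits to $\lceil\lambda^{1+\eta}\rceil$ bits, such that: (i) each output bit depends on at most $\Delta$ input bits, and (ii) the output on a uniform seed is pseudorandom, that is, every polynomial size circuit family distinguishes it from uniform with negligible advantage.*

This is the usual assumption of a polynomial-stretch generator in $\mathtt{NC}^0$ (Ishai *et al.* 2008), with candidates going back to Goldreich (2000). By composing the generator with itself a constant number of times and truncating, we may assume that it outputs $\lambda^2$ bits, for a larger constant $\Delta$.

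Split this output into blocks $G_1,\dots,G_\lambda$ of $\lambda$ bits each. For a constant $j$, a seed $s$ and $x=(a_1,\dots,a_j)\in[\lambda]^j$, define
$$f_s(x)=\text{the first bit of }G_{a_1}(G_{a_2}(\cdots G_{a_j}(s)\cdots)).$$
This is the tree construction of Goldreich, Goldwasser, and Micali (1986), with constant depth.

*The full table of $f_s$ is pseudorandom.* To see this, label the root of a $\lambda$-ary tree of depth $j$ by $s$, and the children of a node labelled $z$ by $G_1(z),\dots,G_\lambda(z)$. Going down from the root, replace the labels of the children of one node at a time by uniform strings. Each replacement exchanges one output of $G$, on a uniform seed used nowhere else, for a uniform string. There are polynomially many replacements, so the total advantage is negligible.

The next lemma expresses $f_s$ through a constant number of disjunctions.

**Lemma 4 (Encoding by Few Clauses)** *For each $j\ge1$ there is a constant $w$ such that for every $\lambda$ there are a set $V$ with $\lambda\le|V|\le w\lambda^2$, a set $\Gamma$ of forbidden pairs in $V$, and distinct sets $\mathrm{st}(x)\subseteq V$ for $x\in[\lambda]^j$, with the following property. For each seed $s$ there are sets $C_1,\dots,C_w\subseteq V$ such that for every $Y\subseteq V$,*
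$$Y\text{ has no forbidden pair and meets every }C_i\iff Y=\mathrm{st}(x)\text{ for some }x\text{ with }f_s(x)=1.$$

**Proof:** Write bit $i$ of $G_a(z)$ as $P_{a,i}(z[\nu(a,i,1)],\dots,z[\nu(a,i,\Delta)])$, where $P_{a,i}$ is a predicate on $\Delta$ bits. Take the complete $\Delta$-ary tree of depth $j$. Let $V$ consist of the triples $(u,a,i)$, where $u$ is a node and $a,i\in[\lambda]$, subject to $i=1$ at the root and $a=1$ at the leaves. Two distinct triples $(u,a,i)$ and $(u',a',i')$ form a forbidden pair if:

- $u=u'$; or
- $u$ and $u'$ have the same depth and $a\ne a'$; or
- $u'$ is the $e$-th child of $u$ and $i'\ne\nu(a,i,e)$.

Consider a set that has no forbidden pair and has a triple at every node. It has exactly one triple at each node. For $t<j$, its triples at depth $t$ share a second component $a_{t+1}$. The tuple $x=(a_1,\dots,a_j)$ determines all third components, from the root down. Conversely, each $x$ gives one such set, which we call $\mathrm{st}(x)$.

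Given $s$, let the *color* of $(u,a,i)$ be $P_{a,i}$ if $u$ is internal, and $s[i]$ if $u$ is a leaf. A *pattern* $\gamma$ assigns a predicate on $\Delta$ bits to each internal node and a bit to each leaf. It is thus a formula, and has a value. The colors of $\mathrm{st}(x)$ form a pattern. By induction from the leaves, a node at depth $t$ with third component $i$ evaluates in this pattern to bit $i$ of $G_{a_{t+1}}(\cdots G_{a_j}(s)\cdots)$. So the pattern has value $f_s(x)$.

The sets $C_i$ are of two kinds. For each node, take the set of all triples at that node. For each pattern $\gamma$ of value $0$, take the set of triples $(u,a,i)$ whose color differs from $\gamma(u)$. The total number $w$ of sets depends only on $\Delta$ and $j$, and is at least the number of nodes.

A set with no forbidden pair meets all sets of the first kind exactly when it is some $\mathrm{st}(x)$. Moreover, $\mathrm{st}(x)$ misses the set for $\gamma$ exactly when $\gamma$ is its pattern. So it meets all sets of the second kind exactly when $f_s(x)=1$. $\square$

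**Theorem 5 (Three Sources of Intractability)** *Let $\alpha$ be any non-decreasing unbounded function. Under the Local Generator Assumption, none of the classes*
$$\mathcal C(2,\alpha,1),\qquad\mathcal C(\alpha,2,1),\qquad\mathcal C(2,2,\alpha)$$
*is weakly learnable by recognition with queries, even if only sufficiently large $N$ are considered.*

**Proof:** Fix $j$, and take $w,V,\Gamma$ and $C_1,\dots,C_w$ from Lemma 4. Call $Y\subseteq V$ *good* if it has no forbidden pair and meets every $C_i$. Put $V_0=V$ and $V_1=\{B_1,\dots,B_w\}$. Let $\Lambda_1$ consist of the laws "$\{v\}$ causes $B_i$" for $v\in C_i$. In each of the following three domains, only $\Lambda_1$ depends on $s$.

*Many steps.* Add $\lceil\lg w\rceil$ layers that compute the conjunction of $B_1,\dots,B_w$ by a binary tree, and take its root as the goal. The race domain has order $2$ and one non-monotone law, and settles in $\lceil\lg w\rceil+2$ steps.

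*Large order.* Take $T=1$ and $B=V_1$. The race domain has order $w+1$ and one non-monotone law, and settles in $2$ steps.

*Many non-monotone laws.* Add fluents $A,K,Z,O$, and let $U=V_1\cup\{A,K,Z\}$. Besides $\Lambda_1$, take the laws

- "$\emptyset$ causes $K$", and "$P$ causes $A$" for $P\in\Gamma$;
- "$\{F\}$ causes $F'$" for $F\in U$ and $F'\ne O$;
- "$\{A,\overline Z\}$ causes $O$", and "$\{K,\overline{B_i}\}$ causes $O$" for $i\in[w]$.

This domain has order $2$ and $w+1$ non-monotone laws, and both states $\mathrm{fin}(b)$ are stable. If $X$ meets $U$, then $X_1=\mathrm{fin}(b)$, where $b$ is determined by $X$ and the non-monotone laws. Suppose that $X$ misses $U$. Then no non-monotone law is triggered in $X$. The state $X_1$ adds to $X$ the fluent $K$, each $B_i$ such that $X$ meets $C_i$, and $A$ if $X$ has a forbidden pair. So $X_2=\mathrm{fin}(b)$, where $b=1$ exactly when $O\in X$ or $X\cap V$ is not good. The domain therefore settles in $2$ steps.

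By $(\star)$ in the first two cases, and directly in the third, the final state of any $X$ can be computed without $s$ once we know whether $X\cap V$ is good. Lemmas 1 and 4 now give, in all three cases:

- (a) Any query can be answered from at most one entry of the table of $f_s$.
- (b) The final value of $O$ from $\mathrm{st}(x)$ is $f_s(x)$, or $1-f_s(x)$ in the third case.

For fixed $j$, each domain has $\lambda\le N=O(\lambda^2)$ fluents and $O(\lambda^4)$ laws of constant order. Since $w$ is constant and $\alpha$ is unbounded, for all large $\lambda$ each domain lies in its intended class and satisfies $N+size(c)\le\lambda^5$.

Suppose that $\mathcal L$ weakly learns one of the three classes. Choose an integer $e\ge1$ such that its polynomial $q$ is at most $Q=\lambda^e$ whenever $\lambda\ge2$ and $N+size(c)\le\lambda^5$. This choice does not depend on $j$, so we may set $j=8e$.

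We build a distinguisher whose input is a table of $\lambda^j=Q^8$ bits. It runs $\mathcal L$ for at most $Q$ steps, with $\mathcal D$ uniform over the states $\mathrm{st}(x)$. It serves examples and queries by (a), using the table in place of $f_s$. It rejects if no hypothesis is returned, or if an evaluation of the hypothesis exceeds its polynomial time bound. Otherwise it uses the predictor and (b) to guess the table at $M=Q^3$ independent uniform positions. It accepts if at least a fraction $1/2+1/(2Q)$ of the guesses are right. Since $j$ is constant, this is a randomized circuit of size polynomial in $\lambda$.

Suppose that the table is that of some $f_s$. With probability at least $1/Q$ the predictor has accuracy at least $1/2+1/Q$. By Hoeffding's inequality, the distinguisher accepts with probability at least $(1-\exp(-Q/2))/Q$.

Suppose that the table is uniform. The simulation of $\mathcal L$ reads at most $Q$ entries. Except with probability at most $M(Q+M)/Q^8\le2/Q^2$, the test positions are distinct and unread. In that case the guesses are right independently with probability $1/2$. So the distinguisher accepts with probability at most $2/Q^2+\exp(-Q/2)$.

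The advantage is at least $1/(2Q)$ for all large $\lambda$. This contradicts the pseudorandomness of the table of $f_s$. $\square$

## Positive Results and a Dichotomy

We now show, without assumptions, that the classes not reached by Theorem 5 are learnable. A *$K$-decision list* is a sequence of tests, each a conjunction of at most $K$ literals with an attached output bit. The first satisfied test gives the output, and the last test is the empty conjunction. For constant $K$, such lists are PAC learnable in polynomial time (Rivest 1987).

**Theorem 6 (Learning from Observation)** *The class $\mathcal C(k,m,r)$ is learnable by generation, without queries, if: (i) $k\le1$; or (ii) $k$, $m$ and $r$ are all bounded; or (iii) $k$ is bounded and $m\le1$.*

**Proof:** We show that the final value of each fluent $F$ is a $K$-decision list in the initial state, for a constant $K$. It then suffices to learn each of the $N$ lists with parameters $\varepsilon/N$ and $\delta/N$. Repeated tests can be deleted, so the lengths of the lists we construct do not matter.

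(i) Replace each empty set of preconditions by a dummy literal that always holds. Draw an edge from $L'$ to $L$ for each law "$\{L'\}$ causes $L$". Given $X$, say that $L$ is *reached at time $t$* if some walk of length exactly $t$ leads to $L$ from a literal that holds in $X$. By induction on $t$, a literal reached at time $t$ holds in $X_t$.

Say that $L$ is *new at time $t$* if it holds in $X_t$, and either $t=0$ or it fails in $X_{t-1}$. We claim that a literal new at time $t$ is reached at time $t$. This is clear for $t=0$. For $t\ge1$, the literal $L$ is caused by some $L'$ that holds in $X_{t-1}$. If $t\ge2$ and $L'$ held in $X_{t-2}$, then $L$ would hold in $X_{t-1}$. So $L'$ is new at time $t-1$, and the claim follows by induction.

Let the domain settle in $T$ steps. Consider the last time $t\le T$ at which $F$ or $\overline F$ is reached; one of them is reached at time $0$. The literal reached holds in $X_t$, and by the claim $F$ does not change afterwards. The following 1-decision list therefore computes the final value of $F$. For $t=T,\dots,0$ in turn, test each literal with a walk of length $t$ to $F$, with output $1$, and each literal with such a walk to $\overline F$, with output $0$.

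(ii) Take $k\ge1$, $m$ and $r$ to be constants. The *history before time $t$* records which non-monotone laws are triggered in each of $X_0,\dots,X_{t-1}$. We claim that, among the initial states with a given history before time $t$, the value of each fluent in $X_t$ is given by a DNF of width at most $k^t$ in $X$.

This is clear for $t=0$. Fix a history before time $t+1$. If it shows a non-monotone law with effect $F$ or $\overline F$ triggered in $X_t$, then the value of $F$ in $X_{t+1}$ is constant. Otherwise $F$ is true in $X_{t+1}$ exactly when it is true in $X_t$, or some monotone law with effect $F$ is triggered in $X_t$. Substituting the DNFs for time $t$ gives width at most $k^{t+1}$, which proves the claim.

The non-monotone laws triggered in $X_t$ are determined by at most $rk$ fluents of $X_t$. So we can find the history step by step, and then the value of $F$ in $X_m$, by a decision tree of depth at most $mrk+1$ whose nodes test DNFs of width at most $k^m$.

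Such a tree of depth $J$ is equivalent to a $Jk^m$-decision list, by induction on $J$. For each term of the DNF at the root, write the list of the "true" subtree with that term conjoined to every test. Then append the list of the "false" subtree. Hence $K=(mrk+1)k^m$ suffices.

(iii) Test the preconditions of each law with effect $F$ (output $1$) or $\overline F$ (output $0$). Then test $F$ itself (output $1$), and otherwise output $0$. $\square$

A monotone domain is a definite Horn formula. Its stable states are the models of that formula, and $c(X)$ is the least model containing $X$. The next two results adapt known algorithms.

**Proposition 7 (Monotone Laws of Bounded Order)** *For bounded $k$, the class $\mathcal C(k,\infty,0)$ is learnable by generation without queries.*

**Proof:** We use the elimination method of Valiant (1984). There are $M=O(N^{k+1})$ monotone laws of order $k$. Draw $\lceil(M/\varepsilon)\ln(M/\delta)\rceil$ transitions. Let $h$ consist of the laws that hold, as implications, in every observed final state. Then $h\supseteq c$, so $h(X)\supseteq c(X)$ for all $X$.

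With probability at least $1-\delta$, each law of $h$ fails in $c(X)$ with probability at most $\varepsilon/M$ over $X\sim\mathcal D$. In that case $c(X)$ is a model of $h$ with probability at least $1-\varepsilon$, and whenever it is, $h(X)\subseteq c(X)$. $\square$

**Proposition 8 (Monotone Laws of Any Order)** *The class $\mathcal C(\infty,\infty,0)$ is learnable by generation with queries.*

**Proof:** Angluin, Frazier, and Pitt (1992) exactly learn Horn formulas in polynomial time, from membership queries and equivalence queries on Horn hypotheses. We simulate both kinds. A state $X$ is a model of $c$ exactly when $c(X)=X$, which answers membership queries.

Consider the $i$-th equivalence query $h$. If the all-true state violates $h$, return that state as a counterexample. Otherwise $h$ is definite. Draw $\lceil\varepsilon^{-1}\ln(2^i/\delta)\rceil$ transitions, and output $h$ if $h(X)=c(X)$ on all of them. Suppose instead that $h(X)\ne c(X)$ for one of them. If $c(X)$ violates $h$, it is a counterexample. If not, then $X\subseteq h(X)\subsetneq c(X)$, so $h(X)$ violates $c$ and is a counterexample.

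The simulation halts in polynomial time. It outputs a hypothesis with error above $\varepsilon$ with probability at most $\sum_i\delta2^{-i}\le\delta$. $\square$

**Theorem 9 (Dichotomy for Domain Learning)** *Let $k,m,r$ be non-decreasing, with $m(N)\ge2$ for large $N$. Under the Local Generator Assumption the following are equivalent:*

1. *$k(N)\le1$ for all $N$, or $r(N)=0$ for all $N$, or $k$, $m$ and $r$ are all bounded;*
2. *$\mathcal C(k,m,r)$ is learnable by generation with queries;*
3. *$\mathcal C(k,m,r)$ is weakly learnable by recognition with queries.*

*If $r$ is not identically $0$, or $k$ is bounded, then these are also equivalent to learnability by generation without queries.*

**Proof:** Theorem 6 and Proposition 8 show that (1) implies (2), and (2) implies (3). Suppose that (1) fails. Then for all large $N$ we have $k\ge2$, $m\ge2$ and $r\ge1$, and one of the three functions is unbounded. So for large $N$ the class contains one of the classes of Theorem 5, and (3) fails. Under the additional condition, Theorem 6 and Proposition 7 cover every case of (1) without queries. $\square$

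## Discussion and Conclusions

The closest earlier result is the reduction of Michael (2007), which Theorem 2 strengthens. We take three devices from it: two fluents for each input, a final flood that makes all other fluents true, and one non-monotone law that records the output before the flood. We add the clock that follows the most advanced fluent, and the tags that move all secrets into the first step without increasing the order. Michael (2011) develops the framework further, with both negative results and tractable special cases. Our positive results use classical tools, and we claim no priority for their individual cases. Proposition 8 in particular is essentially known; see also Arias, Balcázar, and Tîrnăucă (2017). To our knowledge, Theorems 2, 5 and 9 are new.

Some intractability with unrestricted queries can already be derived from work on DNF formulas. A DNF is a one-step domain with a law for each term. DNFs are hard to learn under assumptions on local generators (Daniely & Vardi 2021) or subexponential LWE (Vardi 2026), and membership queries do not help if one-way functions exist (Angluin & Kharitonov 1995). That route gives domains with unbounded order and polynomially many non-monotone laws at once. Theorem 5 fixes any two of the three parameters at small constants, and lets the third grow arbitrarily slowly.

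Access to internal values can also make learning easy. Both $\mathtt{NC}^1$ and $\mathtt{AC}^0$ circuits are learnable when the learner may fix internal wires and observe the output (Angluin *et al.* 2009). Corollary 3 shows that full control of the initial state gives no such benefit for causal domains, even for those that simulate these two classes.

Several other ideas in our proofs are borrowed. Universal circuits separate a program from its interpreter (Valiant 1976; Cook & Hoover 1985). Angluin and Kharitonov (1995) neutralize queries by making malformed ones uninformative. The search for relevant inputs follows Blum, Hellerstein, and Littlestone (1995), and the passage from trees to decision lists follows Blum (1992). Applebaum and Raykov (2016) and Daniely and Vardi (2021) derive hardness of learning from local generators. From the latter we take the encoding of seed positions by indicator variables, and the choice of constants after the learner's running time is fixed. The wide tree built from a local generator is also known; Ding, Jain, and Komargodski (2026) discuss it.

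Theorem 9 has a simple reading. Once transitions may hide one state and domains may have one non-monotone law, the learning models of Michael (2007) all agree on the classes $\mathcal C(k,m,r)$. Either observation suffices for accurate prediction, or free experimentation does not suffice to recognize transitions noticeably better than chance. The learnable side is polynomial but not necessarily practical, since the exponent in Theorem 6(ii) is of order $mrk^{m+1}$.

We leave three matters open. We do not classify one-step domains of unbounded order, or monotone domains of unbounded order without queries; both contain DNF learning problems of the corresponding width. We do not know whether the extra step for $k=2$ in Theorem 2 is necessary. Finally, Theorem 5 uses local generators, and we do not know whether intractability at arbitrarily slow growth follows from factoring alone.
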